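# The Visible Region of the Evolutionary Spectrum of a Strongly Filtered Gaussian Process, With Application to Stationarity Test

Claude

*Autonomous unpublished manuscript*

*Abstract*—We determine at which times and frequencies an evolutionary spectrum can be estimated from one finite record when leakage is strong. The record has duration $T$. It comes from a Gaussian semi-stationary input of bounded dynamic range, passed through an unknown time-invariant filter with power gain $e^{T\phi(w)}$, where $\phi$ and the normalized phase are fixed smooth functions. The answer is the region $|t|<T\rho(w)/2$, where time is measured from the middle of the record and $\rho/2\pi$ is the equilibrium density associated with $\phi$. This region has the area of the usual time-frequency rectangle. Unless $\phi$ is constant, it extends beyond the record at some frequencies and omits part of the record at others. Suppose that the input has a smooth spectrum and varies on the time scale $T$. Inside the region, at frequencies other than $0$ and $\pi$, a multitaper estimate with data-dependent tapers is then consistent in relative error. Where $|t|/T$ stays above $\rho(w)/2$, no estimate is consistent, even if the filter is known. For locally stationary inputs, the Kullback–Leibler divergence and the Fisher information are the classical integrals taken over this region. As an application, we give a stationarity test that finds the region from the data. The estimate requires a search of subexponential size.

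## I. INTRODUCTION

Spectral analysis of a non-stationary process asks how its power is distributed over time and frequency. In Priestley's theory of evolutionary spectra [1], and in Dahlhaus's theory of locally stationary processes [2], a record is understood to describe the spectrum on a rectangle: all observed times and all frequencies. Estimation rates [3] and likelihood approximations [2] are derived on this rectangle, for spectra that remain bounded as the record grows.

The main practical obstacle is leakage, by which strong frequencies hide weak ones. Thomson's multitaper method [4] was designed to control it. Xiang, Ding and Tarokh [5] brought the method into Priestley's framework. Building on Abreu and Romero [6], they bounded its mean squared error, and they applied it to stationarity testing in the manner of Priestley and Subba Rao [7]. Their bound concerns absolute error and its constant depends on the maximum of the spectrum, so it says little about weak frequencies. Their experiments also show that the memory of a process need not be short compared with the data window. One autoregression in [5] rings for about 50 samples and is analyzed in blocks of about 57. For that model the test of [7] has size 78.7% at nominal level 5%.

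The closest results on large dynamic range concern stationary processes. Dahlhaus [8] bounded the relative error of tapered estimates for peaks of fixed order that sharpen with the sample size. Karnik, Romberg and Davenport [9] showed that, for window length $N$ and resolution $W$, discarding $O(\log(NW)\log(1/\delta))$ tapers reduces the leakage to $\delta$ times the maximum of the spectrum. This handles dynamic ranges whose logarithm is small compared with $NW$. These works analyze particular estimates. They leave open which part of the time-frequency plane is accessible to any estimate.

We answer this question for a Gaussian semi-stationary process observed through a smooth filter whose logarithmic gain is proportional to the duration $T$. In this scaling the memory of the filter stays comparable with the record, and the spectrum changes by a fixed number of decibels per Fourier bin. The rectangle is then replaced by a curved region of the same area. Under the assumptions of Section II, we prove the following.

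1. The region, and the evolutionary spectrum inside it, can be estimated without knowledge of the filter (Theorem 1).
2. A smooth, compactly supported change of the input away from the region alters the law of the record by only $O(T^{-1/2})$ in total variation (Theorem 2).
3. For locally stationary inputs, information is spread uniformly over the region (Theorem 3).

Several ingredients are classical. Equilibrium measures govern the growth of weighted polynomials [10] and the asymptotics of Christoffel functions [11]. Regions of the same kind appear in physics as the phase-space picture of unitary matrix models [12]. Our tapers combine Capon's minimum-variance filters [13], used at complex frequencies, with a variant of Hermite's contour formula for interpolation [14]. The contribution here is the statistical meaning of the region and an estimate that reaches it from a single record.

Section II describes the model and Section III states the results. Section IV proves the converse, and Section V constructs and analyzes the estimate. Section VI treats stationarity testing. The remaining proofs are in the appendices.

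### A. Notation

Functions of frequency are $2\pi$-periodic, and $\|H\|^2\triangleq\int_{-\pi}^{\pi}|H|^2$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. Logarithms are natural, and we write $z=x+iy$. Limits are taken as $T\to\infty$ through even integers. The letter $C$ denotes constants that do not depend on $T$. "With high probability" means with probability tending to one. Let $\mathcal P$ be the complex span of $\{e^{is\lambda}:|s|\le T/2\}$. For a process $Y$ and $H(\lambda)=\sum_sh_se^{is\lambda}$, put $Y[H]\triangleq\sum_sh_sY(s)$.

## II. EVOLUTIONARY SPECTRA FRAMEWORK

### A. Filtered Semi-Stationary Processes

An *input* is a real Gaussian process
$$Y(s)=\int_{-\pi}^{\pi}e^{is\lambda}A_s(\lambda)\,dZ(\lambda),\qquad s\in\mathbb Z,$$
where $Z$ is the spectral process of real Gaussian white noise, $\mathsf E|dZ(\lambda)|^2=d\lambda$, and $A_s(-\lambda)=\overline{A_s(\lambda)}$. The input may depend on $T$. We have $\mathsf E|Y[H]|^2=\|\mathrm{Op}(A)H\|^2$, where
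$$(\mathrm{Op}(A)H)(\lambda)\triangleq\sum_sh_sA_s(\lambda)e^{is\lambda}.$$
For a function $b(\tau,\lambda)$, the operator $\mathrm{Op}(b)$ is defined by taking $A_s(\lambda)=b(s/T,\lambda)$. Fix $M\ge2$. We use two assumptions.

**(A1)** For all $H$, $s$ and $\lambda$,
$$M^{-1}\|H\|^2\le\mathsf E|Y[H]|^2\le M\|H\|^2,\qquad M^{-1}\le|A_s(\lambda)|^2\le M.$$

**(A2)** The first two $\lambda$-derivatives of $|A_s(\lambda)|^2$ are bounded by $M$. Moreover, $A_s(\lambda)=\int_{-\pi}^{\pi}e^{isv}\mu_\lambda(dv)$ for finite complex measures with $\int|v|\,|\mu_\lambda|(dv)\le1/B$.

The last condition is Priestley's requirement that the characteristic width be at least $B$. A stationary input has $B=\infty$. Assumption (A1) holds, for instance, for a uniformly modulated process whose modulation and spectral density are bounded above and below.

The filter has transfer function
$$a(\lambda)=\exp\{T\phi(\lambda)/2-iT\vartheta(\lambda)\}.$$
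Here $\phi\in C^m$ is real and even, with $m\ge8$, and $\vartheta\in C^2$ is real and odd. Both are fixed, and we take $M\ge\max(\|\phi''\|_\infty,\|\vartheta''\|_\infty)$. The output is $X(s)\triangleq Y[ae^{is\lambda}]$, so that $X[G]=Y[aG]$. The *record* is $\{X(s):|s|\le T/2\}$. Observing it amounts to observing $X[G]$ for all $G\in\mathcal P$.

We define the evolutionary spectrum of $X$ by Priestley's rule for a filtered process, with the group delay $T\vartheta'$ made explicit:
$$f_t(w)\triangleq|a(w)|^2|A_{t^*}(w)|^2,\qquad t^*\triangleq t-\lfloor T\vartheta'(w)\rfloor .$$
For a stationary input this is the ordinary spectral density of $X$.

### B. The Visible Region

Let $\nu$ be the probability measure on the circle that minimizes
$$-\iint\log\Big|2\sin\frac{\theta-\theta'}2\Big|\,d\nu(\theta)\,d\nu(\theta')-\int\phi\,d\nu. \tag{1}$$
It exists and is unique [10, Theorem I.1.3], hence symmetric. By Lemma 1 below, $d\nu=\rho(w)\,dw/2\pi$ with $\rho$ continuous. In the rescaled time $\tau=t/T$, define
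$$\mathcal V\triangleq\{(\tau,w):2|\tau|<\rho(w)\},\qquad \mathcal V^*\triangleq\{(\tau,w):2|\tau+\vartheta'(w)|\le\rho(w)\}.$$
We call $\mathcal V$ the *visible region*. The compact set $\mathcal V^*$ is its counterpart in the time of the input. Both have area $2\pi$, like the rectangle $[-\frac12,\frac12]\times[-\pi,\pi]$. Lemma 1 also shows that $\rho\equiv1$ only if $\phi$ is constant.

Write $\phi(w)=\sum_k\phi_ke^{ikw}$. Then
$$\rho(w)=1+\sum_k|k|\phi_ke^{ikw} \tag{2}$$
whenever the right side is nonnegative. Indeed, $\log|2\sin(x/2)|=-\sum_{k\ge1}k^{-1}\cos kx$, so (2) makes the first variation of the convex functional (1) constant.

For the causal minimum-phase filter, (2) reads $\rho=1+2\vartheta'$. The visible input times at frequency $w$ are then the $T\rho(w)$ instants that precede the end of the record.

**Example.** Let $\phi(w)=\gamma\cos w$ with $\gamma>0$. If $\gamma\le1$, then $\rho(w)=1+\gamma\cos w$. Low frequencies are visible beyond the record, and high frequencies only near its middle. If $\gamma>1$, the solution of Gross and Witten [15] gives
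$$\rho(w)=2\gamma\cos(w/2)\sqrt{\big(\gamma^{-1}-\sin^2(w/2)\big)_+},\qquad|w|\le\pi .$$
Thus a band of frequencies drops out of $\mathcal V$ once the dynamic range exceeds $e^{2T}$, or about 8.69 dB per sample.

## III. STATEMENTS OF THE MAIN RESULTS

Put $L\triangleq T^{1/m}$. Section V constructs an estimate $\hat\rho$ of $\rho$. It also constructs a multitaper estimate $\hat f_t(w)$ with odd window length $N$, resolution $W$ and $K$ tapers. Neither uses $\phi$, $\vartheta$, $M$ or $B$. Let
$$N'\triangleq N+\|\vartheta''\|_\infty TW$$
be the window length after dispersion by the filter.

*Theorem 1:* Assume (A1) and (A2).

a) $\sup_w|\hat\rho(w)-\rho(w)|\to0$ in probability.

b) Fix $w\in(0,\pi)$ and $\eta>0$. Let $t\in\mathbb Z$, $N$ and $W$ depend on $T$ so that
$$L^3/N\le W\le L^{-3},\qquad N'\le B,\qquad 2|t|+N\le(\rho(w)-\eta)T. \tag{3}$$
Then $K\sim NW/\pi$, and
$$\frac{\hat f_t(w)}{f_t(w)}=1+\frac{\xi_T}{\sqrt K}+O_P\Big(T^{5/m}W^2+\frac{N'}B\Big), \tag{4}$$
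where $\xi_T$ converges in distribution to $\mathcal N(0,1)$.

The terms in (4) are the variance, resolution and non-stationarity terms of the multitaper tradeoff, now in relative error. The last condition in (3) places the window inside the visible region. The window may lie entirely outside the record. We call
$$W=L^{-4},\qquad N=\text{the least odd integer}\ge L^7 \tag{5}$$
the *default parameters*. With them, and $B\ge T$, we get $\hat f_t(w)/f_t(w)\to1$ in probability for $t=\lfloor\tau T\rfloor$, at every $(\tau,w)\in\mathcal V$ with $0<w<\pi$.

For the converse, call a smooth, compactly supported function $b(\tau,\lambda)$ *hidden* if it vanishes on a neighborhood of $\mathcal V^*$.

*Theorem 2:* a) Suppose that the amplitudes of two inputs differ by $b(s/T,\lambda)$, where $b$ is fixed and hidden, and that one input satisfies (A1). Then the total variation distance between the laws of the two records is $O(T^{-1/2})$.

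b) Let $2|\tau|>\rho(w)$ and $t=\lfloor\tau T\rfloor$. Even if the filter is known, no estimate of $f_t(w)$ is consistent in relative error for all inputs satisfying (A1) and (A2) with $B=T$.

The last result measures the information in the record. Let $\mathcal S$ be the algebra of functions $\sum_kb_k(\tau)e^{ik\lambda}$ with each $b_k$ uniformly continuous on $\mathbb R$ and $\sum_k\|b_k\|_\infty<\infty$. Amplitudes $A_s(\lambda)=\mathsf A(s/T,\lambda)$ with $\mathsf A\in\mathcal S$ give locally stationary inputs.

*Theorem 3:* Let $\mathsf P_0$ and $\mathsf P_1$ be the laws of the record for inputs given by $\mathsf A_0,\mathsf A_1\in\mathcal S$. Assume that $\mathsf A_0$ is fixed and satisfies (A1), and put $g_j=|\mathsf A_j|^2$.

a) If $\mathsf A_1$ is fixed and satisfies (A1), then in mean square under $\mathsf P_1$,
$$\frac1T\log\frac{d\mathsf P_1}{d\mathsf P_0}\longrightarrow\frac1{4\pi}\iint_{\mathcal V^*}\Big(\frac{g_1}{g_0}-1-\log\frac{g_1}{g_0}\Big)\,d\tau\,d\lambda .$$

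b) Let $\mathsf A_1=\mathsf A_0\,(1+\beta/(2\sqrt T))$, where $\beta\in\mathcal S$ is fixed, real and even in $\lambda$. Then under $\mathsf P_0$, the log-likelihood ratio converges in distribution to $\mathcal N(-J/2,J)$, where
$$J=\frac1{4\pi}\iint_{\mathcal V^*}\beta^2\,d\tau\,d\lambda.$$

When there is no filter, part a) reduces to the divergence formula of Dahlhaus [2].

The proofs rest on one observation. The rate at which members of $\mathcal P$ can grow away from the real axis at $w$, relative to the weight $a$, is $T\rho(w)/2$. A window that reaches time $t$ grows at rate $|t|$. If the window grows more slowly, a contour integral reproduces it from the record (Proposition 2). If it lies wholly at times beyond that rate, shifting a contour shows that it is almost orthogonal to the record (Proposition 1). A dimension count then gives Theorem 3.

## IV. TIME-FREQUENCY LOCALIZATION OF THE RECORD

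The next two lemmas collect standard potential theory in the form that we need. Their proofs are in Appendix A.

*Lemma 1:* The measure $\nu$ has a continuous density $\rho/2\pi$. For a suitable constant, the continuous function
$$u(\zeta)\triangleq\int\log\Big|2\sin\frac{\zeta-\theta}2\Big|\,d\nu(\theta)+\text{const}$$
satisfies $u\le-\phi/2$ on the real axis, with equality on the support of $\nu$. As $z\to0$, uniformly in real $\lambda$,
$$u(\lambda+z)=u(\lambda+x)+\big(\rho(\lambda)/2+o(1)\big)|y|. \tag{6}$$

*Lemma 2:* For $G\in\mathcal P$, $H=aG$ and complex $\zeta$,
$$|G(\zeta)|\le\|H\|_\infty e^{Tu(\zeta)},\qquad\|H'\|_\infty\le CT\|H\|_\infty,\qquad\|H\|_\infty\le C\sqrt T\|H\|. \tag{7}$$
For each $\zeta$ with $|\mathrm{Im}\,\zeta|\le1$, some nonzero $G\in\mathcal P$ satisfies $|G(\zeta)|\ge T^{-C}e^{Tu(\zeta)}\|aG\|$.

Let $\Pi$ be the orthogonal projection onto $a\mathcal P$. Since $|a|^2$ is even, $\mathcal P$ has a basis $P_0,\dots,P_T$ with real coefficients such that the $aP_j$ are orthonormal. The record is equivalent to the vector $(X[P_j])_j$. Its covariance is the matrix of
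$$\Sigma=\Pi\,\mathrm{Op}(A)^*\mathrm{Op}(A)\,\Pi \tag{8}$$
on $a\mathcal P$. Under (A1), the eigenvalues of $\Sigma$ lie in $[M^{-1},M]$.

*Proposition 1:* If $b$ is hidden, then $\|\mathrm{Op}(b)\Pi\|_{\rm HS}=O(T^{-1/2})$.

*Proof:* There is $\eta>0$ such that $2|\tau+\vartheta'(\lambda)|\ge\rho(\lambda)+\eta$ on the support of $b$. Fix $\lambda$ and $H=aG\in a\mathcal P$. With $\hat b(\xi)=\frac1{2\pi}\int b(\tau,\lambda)e^{-i\tau\xi}d\tau$, Fourier inversion gives
$$(\mathrm{Op}(b)H)(\lambda)=\int_{\mathbb R}H(\lambda+x)\,T\hat b(Tx)\,dx. \tag{9}$$
Introduce the entire function
$$\tilde H(z)\triangleq a(\lambda)G(\lambda+z)\exp\{T(\phi'(\lambda)/2-i\vartheta'(\lambda))z-MTz^2\}.$$
For real $x$, Taylor's theorem gives $\tilde H(x)=H(\lambda+x)e^{-\epsilon(x)}$ with $\mathrm{Re}\,\epsilon\ge0$ and $|\epsilon|\le2MTx^2$. Also $Tx^2\ge1$ for $|x|>1/L$. Hence, for all real $x$,
$$\big|H(\lambda+x)-\tilde H(x)\mathbf 1_{\{|x|\le1/L\}}\big|\le2MTx^2\|H\|_\infty .$$
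Since $\int\xi^2|\hat b(\xi)|d\xi\le C$, making this replacement in (9) costs at most $C\|H\|_\infty/T$. What remains is
$$\frac T{2\pi}\int b(\tau,\lambda)\int_{-1/L}^{1/L}\tilde H(x)e^{-iT\tau x}\,dx\,d\tau. \tag{10}$$

On the circle $|z|=1/L$ we have $x^2=L^{-2}-y^2$ and $y^2\le|y|/L$. Lemma 1 and (7) therefore give
$$\begin{aligned}\big|\tilde H(z)e^{iT\vartheta'(\lambda)z}\big|&\le\|H\|_\infty\exp\{T(\rho(\lambda)/2+o(1))|y|+MTx^2/4-MT(x^2-y^2)\}\\&\le\|H\|_\infty\exp\{T(\rho(\lambda)/2+o(1))|y|-T/L^2\}.\end{aligned}$$
Move the inner integral in (10) to the semicircle on which $(\tau+\vartheta'(\lambda))y\le0$. There
$$\big|e^{-iT(\tau+\vartheta'(\lambda))z}\big|\le e^{-T(\rho(\lambda)+\eta)|y|/2},$$
so (10) is at most $CTe^{-T/L^2}\|H\|_\infty$ in modulus.

By (7), the functional $H\mapsto(\mathrm{Op}(b)H)(\lambda)$ thus has norm at most $CT^{-1/2}$ on $a\mathcal P$, uniformly in $\lambda$. Equivalently, $\sum_j|(\mathrm{Op}(b)aP_j)(\lambda)|^2\le C/T$. Integrating over $\lambda$ completes the proof. ∎

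*Proof of Theorem 2:* a) By (8), (A1) and Proposition 1, the two covariance matrices satisfy
$$\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_{\rm HS}=O(T^{-1/2}).$$
The Kullback–Leibler divergence is then $O(1/T)$, and Pinsker's inequality applies.

b) Choose smooth bumps $b_1,b_2$ with values in $[0,1]$ and $b_2$ even, such that $b_1(\tau')b_2(\lambda)$ is hidden and equals one near $(\tau',\lambda)=(\tau-\vartheta'(w),w)$. Compare the amplitudes $1$ and $1+\epsilon b_1(s/T)b_2(\lambda)$. The perturbation has operator norm at most $\epsilon$, and $b_1(s/T)=\int e^{is\xi/T}\hat b_1(\xi)d\xi$. So for small fixed $\epsilon>0$, both inputs satisfy (A1) and (A2) with $B=T$. For large $T$, their values of $f_t(w)$ differ by the factor $(1+\epsilon)^2$. An estimate consistent for both would distinguish the two records, contradicting a). ∎

## V. ESTIMATE BASED ON THE MULTITAPER METHOD

### A. Construction of the Tapers

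*Step 1: Capon filters.* Let $\Psi$ be the set of functions $\sum_{0\le j\le L}n_j\cos j\lambda$ with integers $|n_j|\le T^2$. For each $\psi\in\Psi$, choose a basis of $\mathcal P$ with real coefficients that is orthonormal in $L^2(e^\psi d\lambda)$. Let $\mathcal Q$ be the union of these bases. Then
$$\log|\mathcal Q|\le CD,\qquad D\triangleq L\log T.$$
For complex $\zeta$, put
$$\Lambda(\zeta)\triangleq\min_{Q\in\mathcal Q}\frac{|X[Q]|}{|Q(\zeta)|},$$
and let $Q_\zeta$ be the first minimizer in a fixed ordering. Define
$$\hat\rho(w)\triangleq\frac{2L}T\log\frac{\Lambda(w)}{\Lambda(w+i/L)} .$$

*Step 2: A rough estimate of the gain.* Let $\hat p$ be the polynomial of degree less than $m$ such that
$$\hat p(x_j)=\lfloor2\log\Lambda(w+x_j)\rfloor,\qquad x_j=\frac j{mL},\quad0\le j<m .$$

*Step 3: Ideal windows.* Let $V_k(x)=\sum_{|s|<N/2}v_k(s)e^{isx}$ be the transforms of the real Slepian sequences [16] of length $N$ for the band $[-W,W]$, normalized by $\|V_k\|=1$. They are orthogonal both on $[-\pi,\pi]$ and on $[-W,W]$, and each $|V_k|$ is even. Their concentrations $\int_{-W}^W|V_k|^2$ sum to $NW/\pi$. By [17, Theorem 1], for $0<\epsilon<1/2$ the number of concentrations in $(\epsilon,1-\epsilon)$ is at most
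$$2\Big\lceil\frac1{\pi^2}\log(4N)\log\frac4{\epsilon(1-\epsilon)}\Big\rceil .$$
Keep the $K$ functions whose concentration is at least $1-e^{-L^2}$. Under (3), $K=NW/\pi+O(L^2\log T)\sim NW/\pi$. Set
$$F_k(w+z)\triangleq e^{itz}V_k(z)\exp\{-\hat p(z)/2-L^4z^2\}.$$

*Step 4: Tapers supported on the record.* With $\kappa_\zeta(\lambda)\triangleq\frac12\cot\frac{\zeta-\lambda}2$, define
$$G_k(\lambda)\triangleq\frac1{2\pi i}\oint_{|\zeta-w|=1/L}F_k(\zeta)\Big(1-\frac{Q_\zeta(\lambda)}{Q_\zeta(\zeta)}\Big)\kappa_\zeta(\lambda)\,d\zeta. \tag{11}$$
The bracket belongs to $\mathcal P$ and vanishes at $\lambda=\zeta$, while
$$\kappa_\zeta(\lambda)=\frac i2\,\frac{e^{i\zeta}+e^{i\lambda}}{e^{i\zeta}-e^{i\lambda}}.$$
Their product therefore belongs to $\mathcal P$, and so does $G_k$. The estimate is
$$\hat f_t(w)\triangleq\frac{e^{\hat p(0)}}K\sum_{k=0}^{K-1}|X[G_k]|^2 .$$

### B. Analysis of the Estimate

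*Lemma 3:* Under (A1), with high probability and uniformly for $|\mathrm{Im}\,\zeta|\le1$,
$$|\log\Lambda(\zeta)+Tu(\zeta)|\le CD,\qquad\frac{\|aQ_\zeta\|}{|Q_\zeta(\zeta)|}\le e^{CD-Tu(\zeta)}. \tag{12}$$

*Proof:* Each $X[Q]/\|aQ\|$ is a centered real Gaussian variable with variance in $[M^{-1},M]$. By a union bound, with high probability
$$\frac1{T|\mathcal Q|}\le\frac{|X[Q]|}{\|aQ\|}\le T\qquad\text{for all }Q\in\mathcal Q .$$
On this event, (7) gives
$$\Lambda(\zeta)\ge e^{-CD}\|aQ_\zeta\|/|Q_\zeta(\zeta)|\ge e^{-CD-Tu(\zeta)}.$$
Both claims will follow from the matching upper bound on $\Lambda$.

Since $|\phi_j|\le Cj^{-m}$, truncating and rounding the cosine series of $T\phi$ gives $\psi\in\Psi$ with $\|T\phi-\psi\|_\infty\le CL$. Expand the last polynomial of Lemma 2 in the basis attached to $\psi$. By the Cauchy–Schwarz inequality, some element $Q$ of this basis has $|Q(\zeta)|\ge e^{Tu(\zeta)-CD}$. It also has $\|aQ\|\le e^{CL}$. Hence $\Lambda(\zeta)\le e^{CD-Tu(\zeta)}$. ∎

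Theorem 1 a) follows from (6) and (12), because $LD/T\to0$.

From now on assume (3). Then $\rho>0$ near $w$, so $u=-\phi/2$ there. By (12), with high probability the values $\hat p(x_j)$ are integers within $CD$ of $T\phi(w+x_j)$. Call a polynomial of degree less than $m$ with this property *admissible*. There are at most $T^C$ admissible polynomials.

Let $p$ be the Taylor polynomial of $T\phi(w+\cdot)$ of degree $m-1$. Since $T=L^m$, the $j$th derivative of $T\phi(w+x)-p(x)$ is $O(L^j)$ for $|x|\le1/L$ and $j\le2$. After rescaling by $L$, equivalence of norms on polynomials gives, for every admissible $\hat p$,
$$|(\hat p-p)^{(j)}(z)|\le CDL^j,\qquad|z|\le1/L,\quad j\le2. \tag{13}$$
Let $\mathbf 1_w$ be the indicator of $|\lambda-w|<1/L$.

*Proposition 2:* With high probability,
$$\max_k\big|X[G_k]-X[F_k\mathbf 1_w]\big|\le e^{CD-L^2}.$$

*Proof:* We have $\|\kappa_\zeta\|\le C|\mathrm{Im}\,\zeta|^{-1/2}$, which is integrable on the contour. Thus the residue formula
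$$\frac1{2\pi i}\oint F_k(\zeta)\kappa_\zeta\,d\zeta=F_k\mathbf 1_w$$
holds as an $L^2$-valued integral. Almost surely we may apply $X[\cdot]$ under the integral, simultaneously for the countably many possible values of $\hat p$. Then (11) gives
$$X[G_k]-X[F_k\mathbf 1_w]=-\frac1{2\pi i}\oint\frac{F_k(\zeta)}{Q_\zeta(\zeta)}X[Q_\zeta\kappa_\zeta]\,d\zeta .$$
To deal with the dependence of $Q_\zeta$ on the data, set
$$\Xi\triangleq\sum_{Q\in\mathcal Q}\oint\frac{|X[Q\kappa_\zeta]|}{\|aQ\|}\,|d\zeta| .$$
By (A1) and (7), $\mathsf E|X[Q\kappa_\zeta]|\le C\sqrt T\|aQ\|\|\kappa_\zeta\|$. Markov's inequality gives $\Xi\le e^{CD}$ with high probability. In view of (12), it remains to show that $|F_k|e^{-Tu}\le e^{CD-L^2}$ on the contour.

Let $|z|=1/L$. Since $|p''|\le CT$ on the disc, (13) gives
$$\mathrm{Re}\,\hat p(z)=T\phi(w+x)+O(D+Ty^2).$$
We also have
$$|e^{itz}V_k(z)|\le\sqrt Ne^{(|t|+N/2)|y|},\qquad\mathrm{Re}(L^4z^2)\ge L^2-2L^3|y| .$$
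Combining these bounds with (6) yields
$$\log|F_k(w+z)|-Tu(w+z)\le CD-L^2+\Big(|t|+\frac N2-\frac{T\rho(w)}2+o(T)\Big)|y| .$$
For large $T$, the coefficient of $|y|$ is negative by (3). ∎

The next lemma freezes the amplitude in time. It plays the role of the time-domain approximation in [5, Lemma 1].

*Lemma 4:* Under (A2), for $H\in C^1$ and $t^*\in\mathbb Z$,
$$\|\mathrm{Op}(A)H-A_{t^*}H\|\le\frac CB\big\|(e^{-it^*\lambda}H)'\big\| .$$

*Proof:* The difference at $\lambda$ equals $\int\{H(\lambda+v)-e^{it^*v}H(\lambda)\}\mu_\lambda(dv)$. The modulus of the integrand is at most $|v|$ times the uncentered maximal function of $(e^{-it^*\lambda}H)'$ at $\lambda$. Now use (A2) and the Hardy–Littlewood maximal theorem in $L^2$. ∎

*Proof of Theorem 1 b):* Write $\lambda=w+x$ with $|x|\le\pi$. The functions
$$H_k(\lambda)\triangleq e^{-iT\vartheta(\lambda)}e^{itx}V_k(x)$$
are orthonormal. Every unit vector in their span has energy at most $e^{-L^2}$ on $|x|>W$. We have $e^{\hat p(0)/2}aF_k=|a(w)|H_ke^r$, where
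$$r(x)\triangleq\tfrac12\{T\phi(w+x)-\hat p(x)\}-\tfrac12\{T\phi(w)-\hat p(0)\}-L^4x^2 .$$

*Removing the dependence on $\hat p$.* Put $r_1=r'(0)$ and $\sigma=DLW$. By (3), $\sigma\to0$. For admissible $\hat p$ and $|x|\le1/L$, (13) gives
$$r\le CD,\qquad|r_1|\le CDL,\qquad|r''|\le CL^4 .$$
Hence $e^r\mathbf 1_w-1-r_1\sin x$ is $O(\sigma^2)$ for $|x|\le W$, and is at most $e^{CD}$ in modulus everywhere. Since $e^{CD-L^2/2}$ is smaller than any power of $1/T$,
$$\|H_k(e^r\mathbf 1_w-1-r_1\sin x)\|\le C\sigma^2 .$$
Apply (A1) and a Gaussian tail bound to the at most $T^C$ choices of $k$ and admissible $\hat p$. Together with Proposition 2, this shows that with high probability, uniformly in $k$,
$$\frac{e^{\hat p(0)/2}}{|a(w)|}X[G_k]=Y[H_k]+r_1Y[H_k\sin x]+O(\sigma^2\log T). \tag{14}$$
Here $\sigma^2\log T\le L^5W^2$ for large $T$.

*Freezing the amplitude.* Define
$$\alpha_k\triangleq\int A_{t^*}H_k\,dZ,\qquad\tilde\alpha_k\triangleq\int A_{t^*}H_k\sin x\,dZ .$$
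The functions $V_k$ and $V_k\sin x$ have degree at most $N$, and $\|x^jV_k\|\le CW^j$ for $j=1,2$. Also
$$|t-t^*-T\vartheta'(\lambda)|\le1+T\|\vartheta''\|_\infty|x|.$$
By Lemma 4, the root mean squares of $Y[H_k]-\alpha_k$ and $Y[H_k\sin x]-\tilde\alpha_k$ are therefore $O(N'/B)$ and $O(WN'/B)$, respectively.

Equip $\mathbb C^K$ with the inner product $\langle\alpha,\tilde\alpha\rangle=K^{-1}\sum_k\alpha_k\overline{\tilde\alpha_k}$ and its norm $|\cdot|$. Then (14) gives
$$\frac{\hat f_t(w)^{1/2}}{|a(w)|}=|\alpha+r_1\tilde\alpha|+O_P(L^5W^2+N'/B). \tag{15}$$

*The linear term.* Put $g=|A_{t^*}|^2$. Since $|V_k|$ is even, (A2) gives
$$\mathsf E|\alpha|^2=g(w)+O(W^2),\qquad\mathsf E\langle\alpha,\tilde\alpha\rangle=O(W^2),\qquad\mathsf E|\tilde\alpha|^2=O(W^2).$$
We have $\|H\sin x\|\le2W\|H\|$ on the span of the $H_k$. So the real and imaginary parts of $(\alpha,\tilde\alpha/W)$ form a Gaussian vector whose covariance has bounded operator norm. It follows that $\mathrm{Re}\langle\alpha,\tilde\alpha\rangle$ has variance $O(W^2/K)$. As $|r_1|W\le C\sigma$,
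$$|\alpha+r_1\tilde\alpha|^2=|\alpha|^2+O_P(\sigma^2+\sigma/\sqrt K). \tag{16}$$

*The main term.* The covariances are
$$\mathsf E\,\alpha_k\overline{\alpha_l}=\int gH_k\overline{H_l},\qquad\mathsf E\,\alpha_k\alpha_l=\int g(\lambda)H_k(\lambda)H_l(-\lambda)\,d\lambda .$$
The first matrix is $g(w)I+O(W)$ in operator norm. The second is $o(1)$, because the bands around $w$ and $-w$ are disjoint. Thus $(\mathrm{Re}\,\alpha,\mathrm{Im}\,\alpha)$ has covariance $\frac12g(w)(I+o(1))$. Diagonalization and Lindeberg's theorem show that
$$\sqrt K\,\big(|\alpha|^2-\mathsf E|\alpha|^2\big)/g(w) \tag{17}$$
is asymptotically standard normal. Square (15), use (16), and divide by $g(w)$. This gives (4), with $\xi_T$ equal to (17) up to $o_P(1)$. ∎

## VI. STATIONARITY TEST

The tests in [7] and [5] operate on a rectangular table of logarithmic spectral estimates. In the present model, the table should be restricted to the visible region.

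Fix finitely many distinct times $\tau_i$ and distinct frequencies $w_j\in(0,\pi)$, with $2|\tau_i|\ne\rho(w_j)$ for all $i,j$. Put $t_i=\lfloor\tau_iT\rfloor$ and use the default parameters (5). The test has three steps.

1. Keep the cell $(i,j)$ if $2|\tau_i|<\hat\rho(w_j)$.
2. Let $\ell_{ij}=\log\hat f_{t_i}(w_j)$, and let $\ell_{\cdot j}$ be its mean over the kept cells at $w_j$. Compute $S=K\sum_{\rm kept}(\ell_{ij}-\ell_{\cdot j})^2$.
3. Let $\hat d$ be the number of kept cells minus the number of frequencies at which they occur. Reject if $S$ exceeds the upper quantile of $\chi^2_{\hat d}$ at the chosen level.

For a complete table, $S/K$ is the sum of the between-times and interaction sums of squares of [7]. Define $d$ in the same way as $\hat d$, using the grid points that lie in $\mathcal V$.

*Corollary 1:* Assume (A1), (A2) and $d\ge1$.

a) If $A_s$ does not depend on $s$, then $S$ converges in distribution to $\chi^2_d$ and the test has the nominal asymptotic size. The rank vectors within columns, which underlie the rank test of [5], are asymptotically independent and uniform.

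b) Suppose that $B\ge T$, and that $|\log(f_{t_i}(w_j)/f_{t_{i'}}(w_j))|$ is bounded away from zero for two grid points in $\mathcal V$. Then the power tends to one.

c) If an input differs from a stationary one by a fixed hidden function, the rejection probabilities of any test under the two inputs differ by $O(T^{-1/2})$.

*Proof:* By Theorem 1 a), with high probability the kept cells are exactly those in $\mathcal V$.

For a), we have $B=\infty$ and $\sqrt KL^5W^2\to0$. By (4), it suffices to show that the variables (17) of different cells converge jointly to independent normals. Let $H$ and $\tilde H$ be unit vectors in the spans of the $H_k$ for two different cells. If the frequencies differ, the bands are disjoint, so $\int gH\overline{\tilde H}=o(1)$. If the frequencies agree, the time windows are disjoint, so $H$ and $\tilde H$ are orthogonal and
$$\int gH\overline{\tilde H}=\int(g-g(w_j))H\overline{\tilde H}=O(W).$$
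The covariances without conjugation are $o(1)$, as before. Hence the normalized real and imaginary parts of all coefficients have joint covariance $I+o(1)$ in operator norm.

A linear combination of the variables (17) with weights $c_{ij}$ is thus $K^{-1/2}$ times a centered Gaussian quadratic form with bounded eigenvalues. Its variance tends to $\sum c_{ij}^2$. Lindeberg's theorem and the Cramér–Wold device give the joint limit, from which both claims in a) follow.

In b), each relevant $\ell_{ij}$ is consistent by (4), so $S\to\infty$ in probability. Part c) is Theorem 2 a). ∎

## VII. CONCLUDING REMARKS

In the Gaussian model studied here, a strong filter preserves the area of the time-frequency region that a record describes, and the equilibrium measure determines its shape. Consistent estimation, the likelihood and stationarity testing all lead to the same region.

Several questions remain open. We have not treated the boundary $2|\tau|=\rho(w)$. We do not know whether the factor $T^{5/m}$ in (4), which comes from learning the gain, can be removed. The estimate searches over $\exp(O(T^{1/m}\log T))$ filters, so a practical algorithm is still needed. Finally, the model has no observation noise, and its large dynamic range comes from a smooth time-invariant filter. Noise floors, features that narrow with $T$, and large dynamic range in time are not covered.

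## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1:* By [10, Theorem I.1.3], $\nu$ has finite energy, hence no atoms. The same theorem provides a constant for which $u\ge-\phi/2$ on the support of $\nu$, and $u\le-\phi/2$ on the circle outside a set of capacity zero.

For regularity we use the loop equation of random matrix theory (see, e.g., [18]). Move $\nu$ by $\theta\mapsto\theta+\epsilon q(\theta)$, with $q$ smooth and periodic, and differentiate (1) at $\epsilon=0$. This gives
$$\frac12\iint\cot\frac{\theta-\theta'}2\,\{q(\theta)-q(\theta')\}\,d\nu\,d\nu+\int\phi'q\,d\nu=0 .$$
By linearity, $q$ may be complex. Take $q(\theta)=\cot\frac{w+iy-\theta}2$ with $y>0$. The addition formula turns the first integrand into $q(\theta)q(\theta')+1$. With $\Phi=\int q\,d\nu$, we obtain
$$-(\Phi+\phi'(w))^2=R(w,y)\triangleq1-\phi'(w)^2+2\int\{\phi'(\theta)-\phi'(w)\}q(\theta)\,d\nu(\theta).$$
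The last integrand is uniformly bounded for $0\le y\le1$, and $\nu$ has no atoms. So $R$ extends continuously to $y=0$.

The Poisson integral of $\nu$ is the nonnegative real part of a square root of $R$:
$$\rho(w,y)\triangleq\int\frac{\sinh y\,d\nu(\theta)}{\cosh y-\cos(w-\theta)}=-\mathrm{Im}\,\Phi=\sqrt{\frac{|R|+\mathrm{Re}\,R}2}.$$
It too extends continuously to $y=0$. Hence $\nu$ has the continuous density $\rho(w,0)/2\pi$. It follows that $u$ is continuous, which removes the exceptional set. Finally, $u$ is even in $y$ and $\partial_yu(w+iy)=\rho(w,y)/2$ for $y>0$. This gives (6). ∎

*Proof of Lemma 2:* On the cylinder $\mathbb C/2\pi\mathbb Z$, the function $\log|G|-Tu$ is subharmonic off the support of $\nu$. It is bounded above at both ends, since $u(\zeta)=|\mathrm{Im}\,\zeta|/2+O(1)$. On the support it is at most $\log\|H\|_\infty$. The maximum principle gives the first bound in (7).

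By this bound and Lemma 1, $|a(\lambda)G(\zeta)|\le C\|H\|_\infty$ for $|\zeta-\lambda|\le1/T$. Cauchy's estimate and $|a'|\le CT|a|$ give the second bound. Consequently $|H|\ge\|H\|_\infty/2$ on an interval of length $1/(CT)$, which gives the third.

For the last assertion, cut $[\mathrm{Re}\,\zeta,\mathrm{Re}\,\zeta+2\pi]$ into $T$ intervals of $\nu$-mass $1/T$. Let $\theta_j$ be a median of the $j$th interval, and put
$$G(z)=\prod_{j=1}^T2\sin\frac{z-\theta_j}2\in\mathcal P .$$
For $|y|\le1$, let $k_z(\theta)=\max\{\log|2\sin\frac{z-\theta}2|,-2\log T\}$. Since $|2\sin\frac{z-\theta}2|^2=2(\cosh y-\cos(x-\theta))$, this function has total variation $O(\log T)$. Therefore
$$\sum_jk_z(\theta_j)=T\int k_z\,d\nu+O(\log T).$$
Because $\rho$ is bounded, the truncation changes the integral by $O(T^{-2})$. For the same reason, each $\theta_j$ is at distance at least $1/(CT)$ from $\mathrm{Re}\,\zeta$ on the circle. So at $z=\zeta$ the truncation does not affect the sum.

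After multiplying $G$ by a constant, we have $\log|G|\le Tu+C\log T$ on the real axis and $\log|G(\zeta)|\ge Tu(\zeta)-C\log T$. The first inequality and $u\le-\phi/2$ give $\|aG\|\le T^C$. ∎

## APPENDIX B
## PROOF OF THEOREM 3

*Proof:* For $\beta=\sum_kb_ke^{ik\lambda}\in\mathcal S$, the operator $\mathrm{Op}(\beta)$ is a sum of shifts composed with the diagonal operators $b_k(s/T)$. Its norm is at most $\sum_k\|b_k\|_\infty$. Uniform continuity and dominated convergence give, in operator norm,
$$\mathrm{Op}(\beta_1)\mathrm{Op}(\beta_2)=\mathrm{Op}(\beta_1\beta_2)+o(1),\qquad\mathrm{Op}(\beta)^*=\mathrm{Op}(\bar\beta)+o(1). \tag{18}$$
Compactly supported symbols give operators of rank $O(T)$, and for them
$$\langle\mathrm{Op}(\beta_1),\mathrm{Op}(\beta_2)\rangle_{\rm HS}=\frac1{2\pi}\sum_s\int(\beta_1\bar\beta_2)(s/T,\lambda)\,d\lambda. \tag{19}$$

*Step 1: Approximation of $\Pi$.* Fix $\epsilon\in(0,1)$. Since $\mathcal V^*$ is compact with area $2\pi$, there is a smooth, compactly supported $\chi$ with values in $[0,1]$ that equals one near $\mathcal V^*$ and satisfies $\iint\chi^2\le2\pi(1+\epsilon)$.

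For large $n$, let $\omega(\tau)\in[0,1]$ be a smooth, compactly supported cutoff equal to one on $[-n,n]$. Then $1-\chi=(\omega-\chi)+(1-\omega)$, and $\omega-\chi$ is hidden. By (7), $\sum_j|(aP_j)'(\lambda)|^2\le CT^3$. Parseval's identity therefore gives $\|\mathrm{Op}(1-\omega)\Pi\|^2_{\rm HS}\le CT/n^2$. Using Proposition 1 and then letting $n\to\infty$, we obtain
$$\|(I-\mathrm{Op}(\chi))\Pi\|_{\rm HS}=o(\sqrt T).$$
As $\Pi$ has rank $T+1$, it follows that $\langle\mathrm{Op}(\chi),\Pi\rangle_{\rm HS}=T+o(T)$. Expanding the square and using (19),
$$\|\Pi-\mathrm{Op}(\chi)\|_{\rm HS}^2\le\epsilon T+o(T). \tag{20}$$

*Step 2: A trace formula.* Let $\beta\in\mathcal S$. The commutator of $\mathrm{Op}(\chi)$ and $\mathrm{Op}(\beta)$ has rank $O(T)$ and norm $o(1)$. Since $\epsilon$ is arbitrary, (20) shows that the commutator of $\Pi$ and $\mathrm{Op}(\beta)$ has Hilbert–Schmidt norm $o(\sqrt T)$. Also, by (18) and (20),
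$$\mathrm{tr}\big(\Pi\,\mathrm{Op}(\beta)\Pi\big)=\langle\mathrm{Op}(\beta\chi),\mathrm{Op}(\chi)\rangle_{\rm HS}+O(\sqrt\epsilon\,T)+o(T).$$
In a product of such compressions, the inner projections can be removed at a cost of $o(T)$ in the trace. Using (18) and (19), and letting $\epsilon\to0$, we get
$$\frac1T\,\mathrm{tr}\prod_{j=1}^n\big(\Pi\,\mathrm{Op}(\beta_j)\Pi\big)\longrightarrow\frac1{2\pi}\iint_{\mathcal V^*}\prod_{j=1}^n\beta_j \tag{21}$$
for all $\beta_1,\dots,\beta_n\in\mathcal S$.

*Step 3: The likelihood.* Let $\Sigma_0,\Sigma_1$ be the covariance matrices (8). In a), (18) gives $\Sigma_j=\Pi\,\mathrm{Op}(g_j)\Pi+o(1)$. Under $\mathsf P_1$, the log-likelihood ratio has variance $O(T)$ and mean
$$\tfrac12\,\mathrm{tr}\big(\Sigma_0^{-1}\Sigma_1-I-\log\Sigma_1+\log\Sigma_0\big).$$
The interval $[M^{-1},M]$ contains the spectra of the $\Sigma_j$ and the ranges of the $g_j$. Approximate $1/x$ and $\log x$ uniformly by polynomials on this interval and apply (21). This proves a).

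In b), $\Sigma_1=\Sigma_0+T^{-1/2}\Delta$ with $\Delta=\Pi\,\mathrm{Op}(g_0\beta)\Pi+o(1)$. The eigenvalues $d_j$ of $\Sigma_0^{-1}\Delta$ are real and bounded. The same polynomial approximation gives $T^{-1}\sum_jd_j^2\to2J$. Under $\mathsf P_0$, Taylor expansion of the Gaussian likelihood gives
$$\log\frac{d\mathsf P_1}{d\mathsf P_0}=\frac1{2\sqrt T}\sum_jd_j(\varepsilon_j^2-1)-\frac1{4T}\sum_jd_j^2+o_P(1),$$
where the $\varepsilon_j$ are independent standard normal variables. Lindeberg's theorem completes the proof. ∎

## REFERENCES

[1] M. B. Priestley, "Evolutionary spectra and non-stationary processes," *J. Roy. Statist. Soc. B*, vol. 27, pp. 204–237, 1965.

[2] R. Dahlhaus, "On the Kullback–Leibler information divergence of locally stationary processes," *Stochastic Process. Appl.*, vol. 62, pp. 139–168, 1996.

[3] M. H. Neumann and R. von Sachs, "Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra," *Ann. Statist.*, vol. 25, pp. 38–76, 1997.

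[4] D. J. Thomson, "Spectrum estimation and harmonic analysis," *Proc. IEEE*, vol. 70, pp. 1055–1096, 1982.

[5] Y. Xiang, J. Ding, and V. Tarokh, "Estimation of the evolutionary spectra with application to stationarity test," *IEEE Trans. Signal Process.*, vol. 67, 2019. arXiv:1802.09053.

[6] L. D. Abreu and J. L. Romero, "MSE estimates for multitaper spectral estimation and off-grid compressive sensing," *IEEE Trans. Inf. Theory*, vol. 63, 2017. arXiv:1703.08190.

[7] M. B. Priestley and T. Subba Rao, "A test for non-stationarity of time-series," *J. Roy. Statist. Soc. B*, vol. 31, pp. 140–149, 1969.

[8] R. Dahlhaus, "Nonparametric high resolution spectral estimation," *Probab. Theory Related Fields*, vol. 85, pp. 147–180, 1990.

[9] S. Karnik, J. Romberg, and M. A. Davenport, "Thomson's multitaper method revisited," *IEEE Trans. Inf. Theory*, vol. 68, 2022. arXiv:2103.11586.

[10] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Berlin: Springer, 1997.

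[11] V. Totik, "Asymptotics for Christoffel functions with varying weights," *Adv. Appl. Math.*, vol. 25, pp. 322–351, 2000.

[12] S. Dutta and R. Gopakumar, "Free fermions and thermal AdS/CFT," *J. High Energy Phys.*, no. 3, art. 011, 2008.

[13] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, pp. 1408–1418, 1969.

[14] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*. Amer. Math. Soc., 1935.

[15] D. J. Gross and E. Witten, "Possible third-order phase transition in the large-$N$ lattice gauge theory," *Phys. Rev. D*, vol. 21, pp. 446–453, 1980.

[16] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty—V: The discrete case," *Bell Syst. Tech. J.*, vol. 57, pp. 1371–1430, 1978.

[17] S. Karnik, J. Romberg, and M. A. Davenport, "Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences," *Appl. Comput. Harmon. Anal.*, vol. 55, 2021. arXiv:2006.00427.

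[18] K. Johansson, "On fluctuations of eigenvalues of random Hermitian matrices," *Duke Math. J.*, vol. 91, pp. 151–204, 1998.
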